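# Sharp Dimension-Free Rates for Learning Gradients by Early Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax rate for learning the gradient of a regression function from $m$ samples in $\mathbb R^n$, uniformly over Mercer kernels. The gradient satisfies a source condition of order $r>1/2$, the function has $\nu\ge2$ bounded derivatives, and the input density satisfies a shift condition of order $\eta\le1$. The density may be discontinuous or unbounded, and it may vanish. An early stopped gradient descent method attains the rate $m^{-\theta}$, where
$$\frac1\theta=2+\max\Big\{\frac1r+\frac2{\nu-1},\ \frac2{r\eta}\Big\},$$
and no method does better when $n\ge(\nu-1)/r$.

Under the hypotheses of Guo (2010) this gives the optimal index $\theta=1/4$ for every $n\ge2$. The constants are controlled as well: on the unit cube, every partial derivative is learned with error $O((n\log n/m)^\theta)$.

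*Keywords:* gradient learning, early stopping, minimax rate, reproducing kernel Hilbert spaces

*2020 MSC:* 62G08, 62C20, 68T05

## 1. Introduction and Learning Algorithm

Mukherjee and Zhou [12] proposed ranking the variables of a regression problem by the norms of the partial derivatives, estimated from a locally weighted Taylor expansion. Their scheme was later combined with gradient descent [2], manifold structure [11], sparsity [19] and capacity estimates [10]. To our knowledge, the power indices proved in these works tend to zero as the ambient or intrinsic dimension grows.

Our starting point is the early stopping method of Guo [4]. He assumes that the gradient lies in the range of the integral operator of a Mercer kernel, and that the density is $C^1$ and at least $\beta\,\mathrm{dist}(x,\partial X)^\alpha$ with $\alpha<3/2$. His Theorem 1 gives the index $(\frac32-\alpha)/(4n+11-2\alpha)$, up to a logarithm. His Theorem 2 states, for $n\ge23$, the index $(\frac32-\alpha)(\frac1{11-2\alpha}-\frac2n)$, which is less than $3/22$. Proposition 1 below shows that this second statement fails for the algorithm it concerns. With a different risk functional we obtain the index $1/4$ under weaker hypotheses, and we prove that it is optimal.

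Another approach differentiates a kernel regression estimator [3, 6, 9]. For densities bounded above and below it attains Stone's index $(\nu-1)/(2\nu+n)$ [15], which again tends to zero. He, Wang and Lv [5] obtain the dimension-free index $(2r-1)/(4r+2)\le1/6$ for $1/2<r\le1$. They need a differentiable kernel and a source condition on the regression function itself, and we assume neither. The inverse learning rates of [1] use a source condition for the covariance operator of the forward problem. That operator need not commute with the one in our source condition.

Let $X\subset\mathbb R^n$ be compact, with interior $\Omega$ and diameter $D$. The sample $\mathbf z=\{(x_l,y_l)\}_{l=1}^m$ is drawn independently from a probability measure $\rho$ on $X\times[-M,M]$, and $\mathbf x=(x_l)_l$. The marginal $\rho_X$ has a density $p$, equal to zero outside $\Omega$. We write $f_\rho$ for the regression function and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$.

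Let $K$ be a continuous positive semidefinite kernel on $X$ with $K(x,x)\le\kappa^2$ and reproducing kernel Hilbert space $\mathcal H_K$. On $\mathcal H_K$ define
$$T=\int K_x\otimes K_x\,d\rho_X(x),\qquad T_{\mathbf x}=\frac1m\sum_lK_{x_l}\otimes K_{x_l}.$$
Thus $T$ is the restriction to $\mathcal H_K$ of the integral operator $L_K$. Both operators have trace at most $\kappa^2$ and act componentwise on $\mathcal H_K^n$. For an operator $S$ we write $S[F]=\langle SF,F\rangle$.

**The risk.** We assume throughout that $\Omega$ has a known Borel partition $\Omega_1,\dots,\Omega_J$, with points $a_j$ such that the segment $[a_j,x]$ lies in $\Omega$ for all $x\in\Omega_j$. For convex $X$ one can take $J=1$. Put $\mathcal H=\mathbb R^J\oplus\mathcal H_K^n$. The potential of $F=(c,\vec f)\in\mathcal H$ is
$$UF(x)=c_j+\int_0^1\vec f(a_j+s(x-a_j))\cdot(x-a_j)\,ds,\qquad x\in\Omega_j .$$
We have $UF(x)=\langle F,U_x\rangle$ for some $U_x\in\mathcal H$ with $\|U_x\|^2\le b:=1+\kappa^2D^2$. Set $A_{\mathbf x}=\frac1m\sum_lU_{x_l}\otimes U_{x_l}$.

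Each partial derivative is learned separately, so fix a coordinate $i$. Given an integer $\nu\ge2$, let $d_0,\dots,d_{\nu-1}$ satisfy $\sum_kd_kq(k)=q'(0)$ for all polynomials $q$ of degree less than $\nu$. For $t>0$ put
$$R_tF(x)=tf_i(x)-\sum_{k=0}^{\nu-1}d_k\,UF(x+kte_i)\quad\text{if }[x,x+(\nu-1)te_i]\subset\Omega,$$
and $R_tF(x)=0$ otherwise. For a finite set $\mathcal T$ of scales, the empirical risk is
$$\mathcal E^{\mathbf z}(F)=\frac1m\sum_l(y_l-UF(x_l))^2+\Pi[F],\qquad \Pi[F]=\sum_{t\in\mathcal T}\frac1m\sum_l(R_tF(x_l))^2 .$$
The finite differences involve only the model, so no two sample points need to be close.

**The iteration.** Given $r>1/2$ and $\mu>0$, let $\Sigma_{\mathbf x}=I_J\oplus(T_{\mathbf x}+\mu)^{2r-1}$ and $W=\Sigma_{\mathbf x}^{1/2}(A_{\mathbf x}+\Pi)\Sigma_{\mathbf x}^{1/2}$. Starting from $F_1=0$, iterate
$$F_{k+1}=F_k-\frac{\gamma_k}2\,\Sigma_{\mathbf x}\,\mathrm{Grad}\,\mathcal E^{\mathbf z}(F_k),\qquad k=1,\dots,k^*. \tag{1.1}$$
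Here $\gamma_k=\gamma_1k^{-\tau}$, where $0\le\tau<1$ and $0<\gamma_1\le\min\{1,\|W\|^{-1}\}$ do not depend on the $y_l$. For a level $0<\lambda\le1$, the stopping time $k^*$ is the least $k$ with $\gamma_1+\dots+\gamma_k\ge1/\lambda$. The preconditioning is of the kind used for regularization in Hilbert scales [14].

**Two runs.** Given $0<\eta\le1$ and a target accuracy $0<\epsilon\le1$, set
$$\mu=\epsilon^{1/r},\qquad h=\epsilon^{1/(\nu-1)},\qquad t_*=\mu^{1/\eta},\qquad N=\lfloor h^\eta/\mu\rfloor .$$
The first run of (1.1) uses $\lambda_1=\epsilon^2h^2$ and $\mathcal T_1=\{h\}$. If $N\ge1$, that is, if $t_*\le h$, a second run uses
$$\lambda_2=\epsilon^2t_*^2,\qquad \mathcal T_2=\{t_q=2^qt_*:0\le q\le q^*\},$$
where $q^*\ge0$ is the largest $q$ with $t_q^{2\nu}\le\lambda_2$. Let $\Pi_j$ and $W_j$ be the operators of run $j$, and let $F^{(j)}$ be its last iterate.

Give $\mathbb R^m$ the norm $\|v\|_m^2=\frac1m\sum_lv_l^2$, and write $f|_{\mathbf x}=(f(x_l))_l$. Define
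$$EF=f_i|_{\mathbf x},\qquad Q_j=E\,\Sigma_{\mathbf x}^{1/2}(W_j+\lambda_j)^{-1/2}.$$
Let $P$ be the spectral projection of the matrix $\mathbb K=(K(x_l,x_{l'})/m)_{l,l'}$ for the interval $(\mu,\infty)$. Let $P_2$ project onto $\min\{N,\operatorname{rank}P\}$ leading eigenvectors of $PQ_1Q_1^*P$ in the range of $P$, and put $P_1=P-P_2$.

The output $f_i^{\mathbf z}$ is the element of $\mathcal H_K$ of least norm with
$$f_i^{\mathbf z}|_{\mathbf x}=P_1EF^{(1)}+P_2EF^{(2)}. \tag{1.2}$$
The second run is therefore used only in the directions that the first resolves worst. When $N=0$, all statements about it are to be omitted.

## 2. Main Results

We impose one condition on the density.

**Definition 1.** The measure $\rho_X$ satisfies the *shift condition* with parameters $(V,\eta)$ if, for all $t>0$ and all $i$,
$$\rho_X\big\{x:\ [x,x+te_i]\not\subset\Omega\ \text{ or }\ p(x+te_i)<p(x)/2\big\}\le Vt^\eta .$$

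If $X$ is convex, the left side is at most $2\|p(\cdot+te_i)-p\|_{L^1(\mathbb R^n)}$. So on a convex body every density of bounded variation satisfies the condition with $\eta=1$. For the uniform density on $[0,1]^n$ one can take $V=1$.

Our assumptions are the following.

* **(A1)** $f_\rho\in C^1(\Omega)$ and $|f_\rho|\le M$. Moreover $\nabla f_\rho=T^{r-1/2}\vec v$ on $\Omega$, where $r>1/2$ and $\|\vec v\|_{\mathcal H_K^n}\le B$. This is the usual condition $\nabla f_\rho=L_K^r\vec g$ with $\|\vec g\|_\rho\le B$.
* **(A2)** On every segment in $\Omega$ parallel to a coordinate axis, $f_\rho$ has a derivative of order $\nu-1$ that is Lipschitz with constant $M_\nu$.
* **(A3)** $\rho_X$ satisfies the shift condition with parameters $(V,\eta)$, where $0<\eta\le1$.

Define
$$\theta_1=\Big(2+\frac1r+\frac2{\nu-1}\Big)^{-1},\qquad\theta_2=\Big(2+\frac2{r\eta}\Big)^{-1},\qquad\theta=\min\{\theta_1,\theta_2\}.$$
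As in [4], the tuning is a priori: it uses the regularity indices, here $r,\nu,\eta$.

**Theorem 1.** *Assume (A1)–(A3). Let $0<\delta<1$ and $\Lambda=\log(25nb/\delta)$. There is a constant $C$, depending only on $r,\nu,\eta,J,\kappa,M,M_\nu,B,V$, for which each of the following holds with confidence $1-\delta$.*

*(a) If $m\ge b\Lambda$ and $\epsilon=(b\Lambda/m)^\theta$, then*
$$\max_{1\le i\le n}\|f_i^{\mathbf z}-\partial_if_\rho\|_\rho\le C\Big(\frac{b\Lambda}m\Big)^\theta .$$

*(b) If $m^{2\theta/(\nu-1)}\ge b\Lambda$ and $\epsilon=m^{-\theta}$, a choice independent of $\delta$, then the same maximum is at most $Cb\Lambda\,m^{-\theta}$.*

On $[0,1]^n$ we have $J=1$ and $b=1+\kappa^2n$. With the other parameters fixed, part (a) gives small errors as soon as $m$ is large compared with $n\log n$.

**Corollary 1.** *Assume the hypotheses of [4, Theorem 1], together with the standing assumptions (5.1), (5.2) and (5.4) used in its proof. Any $\alpha\ge0$ is allowed. Run the algorithm with $(r,\nu,\eta)=(1,3,1)$ and $\epsilon=(b\Lambda/m)^{1/4}$. Then for $m\ge b\Lambda$, with confidence $1-\delta$,*
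$$\|(f_1^{\mathbf z},\dots,f_n^{\mathbf z})-\nabla f_\rho\|_\rho\le C\sqrt n\,\Big(\frac{b\Lambda}m\Big)^{1/4},$$
*where $C$ is independent of $m$ and $\delta$.*

The three standing assumptions bound the second and third derivatives of $f_\rho$, the gradient of $p$, and the derivative of $t\mapsto\rho_X\{\mathrm{dist}(x,\partial X)\le t\}$.

**Theorem 2.** *Let $n\ge(\nu-1)/r$ and $X=[0,1]^n$. There is $c=c(r,\nu,\eta)>0$ with the following property. For every $m$ and each $j\in\{1,2\}$ there are a kernel $K$ with $\kappa\le1$ and a marginal $\rho_X$ such that every estimator $\hat f$ satisfies*
$$\sup_\rho\ \mathrm{Prob}\big\{\|\hat f-\partial_1f_\rho\|_\rho\ge c\,m^{-\theta_j}\big\}\ge\frac18 .$$
*The supremum is over those $\rho$ with marginal $\rho_X$ that satisfy (A1)–(A3) with $M=M_\nu=B=1$ and $V=3$.*

*For $j=1$ the marginal is uniform, and one may require all derivatives of $f_\rho$ up to order $\nu$ to be bounded by $1$. In this case a single kernel serves for all $m$ if the bound is multiplied by $(\log 2m)^{-2r-1}$.*

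Hence $\theta$ is the exact minimax index. The case $j=1$, $r=1$, $\nu=3$ satisfies all the hypotheses of [4], so the index $1/4$ in Corollary 1 is optimal for every $n\ge2$.

The last result explains why we changed the algorithm.

**Proposition 1.** *Let $n\ge23$, let $\rho_X$ be uniform on $[0,1]^n$, and let $K\equiv1$ and $y=x^1$. The hypotheses of [4, Theorem 2] hold with $\alpha=0$. With the parameters prescribed there, the error $\|\vec f^{\mathbf z}_{k^*+1}-\nabla f_\rho\|_\rho$ of the algorithm of [4] tends to $1$ in probability.*

## 3. Structure of the Empirical Operators

In Sections 3–5 we assume (A1)–(A3). The letter $C$ denotes constants depending only on the parameters listed in Theorem 1. Put
$$\zeta=\epsilon^{1/\theta}=\epsilon^2\min\{\mu h^2,t_*^2\},\qquad\Gamma=1+\frac{b\Lambda}{m\zeta},\qquad\Sigma=I_J\oplus(T+\mu)^{2r-1}.$$
In case (a) of Theorem 1 we have $\Gamma=2$, and in case (b) we have $\Gamma=1+b\Lambda$. In both cases $\Gamma\le2h^{-2}$. Therefore
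$$\zeta\le\lambda_j,\qquad \Lambda/m\le\Gamma\zeta\le2\mu^{2r+1}. \tag{3.1}$$

We use two known inequalities. The first is due to Pinelis [13, Theorem 3.5]. If $Z_l$ are independent centered vectors in a separable Hilbert space with $\|Z_l\|\le c_l$, then
$$\mathrm{Prob}\Big\{\Big\|\sum_lZ_l\Big\|^2>2u\sum_lc_l^2\Big\}\le2e^{-u}. \tag{3.2}$$
The second follows from Lieb's concavity theorem [8], by iterating [16, Corollary 3.3] and applying [16, Lemma 5.8]. If $Y_1,\dots,Y_m$ are i.i.d. symmetric matrices with $0\le Y_l\le I$, if $H$ is a fixed symmetric matrix, and if $s\in\mathbb R$, then
$$\mathbb E\operatorname{tr}\exp\Big(H+s\sum_lY_l\Big)\le\operatorname{tr}\exp\big(H+(e^s-1)m\,\mathbb EY_1\big). \tag{3.3}$$

The level $\lambda_2$ can be of order $1/m$. At that level the usual comparisons of empirical and population covariances, based on bounds such as those in [7], lose a factor $\log m$. We avoid the loss by placing $\Sigma^{-1}$ in the offset $H$.

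**Lemma 1.** *Let $\xi:\Omega\to\mathcal H$ be measurable with $\|\xi\|^2\le b$. Put $S=\mathbb E\,\xi(x)\otimes\xi(x)$ and $S_{\mathbf x}=\frac1m\sum_l\xi(x_l)\otimes\xi(x_l)$. For $\omega\ge1$, with probability at least $1-3e^{-\omega\Lambda}$,*
$$S\le C(S_{\mathbf x}+\omega\Gamma\zeta\,\Sigma^{-1}),\qquad S_{\mathbf x}\le C(S+\omega\Gamma\zeta\,\Sigma^{-1}).$$

*Proof.* Write $u=\omega\Lambda$. We decompose $\mathcal H=\mathcal H_0\oplus\mathcal H_1\oplus\mathcal H_2$ as follows.

* $\mathcal H_0$ is the sum of $\mathbb R^J$ and the eigenspaces of $T$ in $\mathcal H_K^n$ with eigenvalue greater than $\mu$.
* $\mathcal H_1$ is spanned by the eigenvectors, with eigenvalue greater than $b/m$, of the compression of $S$ to $\mathcal H_0^\perp$. Since $\operatorname{tr}S\le b$, we have $\dim\mathcal H_1\le m$.
* $\mathcal H_2$ is the orthogonal complement of these two.

On the finite-dimensional space $\mathcal H_0\oplus\mathcal H_1$ define $\Theta=\Sigma^{-1}|_{\mathcal H_0}\oplus(\log m)I$. For $s>\mu$ we have
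$$\exp(-(s+\mu)^{1-2r})\le\exp(-(2s)^{1-2r})\le Cs,$$
because $r>1/2$. Hence $\operatorname{tr}e^{-\Theta}\le J+Cn\kappa^2+1\le Cn$.

Let $Y_l$ be the compression of $\xi(x_l)\otimes\xi(x_l)/b$ to this space. Apply (3.3) with $s=\pm1$ and $H=-\Theta-(e^s-1)m\mathbb EY_1$. By Markov's inequality, with probability at least $1-2e^{-u}$,
$$s\sum_lY_l-(e^s-1)m\mathbb EY_1\le\Theta+(u+\log(Cn))I,\qquad s=\pm1 .$$
So for $F'\in\mathcal H_0\oplus\mathcal H_1$, each of $S[F']$ and $S_{\mathbf x}[F']$ is at most twice the other plus $C\frac bm(\Theta[F']+u\|F'\|^2)$.

Next let $Y_l$ be the compression to a finite-dimensional subspace of $\mathcal H_2$. Then $m\mathbb EY_1$ has norm at most $1$ and trace at most $m$. Since $e^{(e-1)s}-1\le5s$ on $[0,1]$, inequality (3.3) gives $\mathbb E\operatorname{tr}(e^{\sum Y_l}-I)\le5m$. Hence $\mathbb Ee^{\|\sum Y_l\|}\le6m$. By monotone convergence this also holds for the compression to all of $\mathcal H_2$. So with probability at least $1-e^{-u}$, for all $F''\in\mathcal H_2$,
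$$\max\{S[F''],S_{\mathbf x}[F'']\}\le\frac bm(u+\log6m)\|F''\|^2 .$$

Write $F=F'+F''$, and let $F_0$ be the component of $F$ in $\mathcal H_0$. Use the triangle inequality for the seminorms $S[\cdot]^{1/2}$ and $S_{\mathbf x}[\cdot]^{1/2}$. It shows that each of $S[F]$ and $S_{\mathbf x}[F]$ is at most $C$ times the other plus
$$C\frac bm\Big(\Sigma^{-1}[F_0]+u\|F\|^2+(\log m)\|F-F_0\|^2\Big). \tag{3.4}$$
The space $\mathcal H_0$ reduces $\Sigma$, and $\|F\|^2\le C\Sigma^{-1}[F]$. Also
$$\log m\le\log b+\frac{m\zeta}b+\log\frac1\zeta,\qquad\log\frac1\zeta=\frac r\theta\log\frac1\mu\le C(2\mu)^{1-2r}.$$
Since $\log b\le u$ and $\Sigma^{-1}\ge(2\mu)^{1-2r}$ on $\mathcal H_0^\perp$, the quantity (3.4) is at most
$$C(\zeta+bu/m)\Sigma^{-1}[F]\le C\omega\Gamma\zeta\,\Sigma^{-1}[F].\qquad\square$$

For $t>0$ define
$$G_t=\{x:[x,x+(\nu-1)te_i]\subset\Omega,\ \ p(x+kte_i)\ge p(x)/2\text{ for }1\le k<\nu\}.$$
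By (A3), $\rho_X(G_t^c)\le\nu^2Vt^\eta$. On $\mathbb R^m$, let $\mathbf 1_G$ be the projection onto the coordinates $l$ with $x_l\in G$.

Give the scale $t_q$ the weight $\omega_{t_q}=1+q$ when $0<q<q^*$. Give the scales $h$, $t_0$ and $t_{q^*}$ the weight $1$. Finally put
$$\|F\|_j^2=A_{\mathbf x}[F]+\Pi_j[F]+\lambda_j\Sigma_{\mathbf x}^{-1}[F].$$
The map $\Sigma_{\mathbf x}^{1/2}(W_j+\lambda_j)^{-1/2}$ is an isometry from $\mathcal H$ onto $(\mathcal H,\|\cdot\|_j)$. So $Q_j$ can be identified with $E$ acting on $(\mathcal H,\|\cdot\|_j)$.

**Lemma 2.** *There is an event $\mathcal G$, determined by $\mathbf x$ and of probability at least $1-21e^{-\Lambda}$, on which*
$$\|T-T_{\mathbf x}\|\le C\mu,\qquad C^{-1}\Sigma\le\Sigma_{\mathbf x}\le C\Sigma, \tag{3.5}$$
*and, for $j=1,2$, all $t\in\mathcal T_j$ and all $F\in\mathcal H$,*
$$\tfrac1m\#\{l:x_l\notin G_t\}\le C\max\{t^\eta,\mu\}, \tag{3.6}$$
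$$\|\mathbf 1_{G_t}EF\|_m^2\le C\Gamma\omega_t\,t^{-2}\|F\|_j^2. \tag{3.7}$$

*Proof.* Put $a=r-1/2$. By (3.2) and (3.1), with probability at least $1-2e^{-\Lambda}$,
$$\|T-T_{\mathbf x}\|_{\rm HS}\le2\kappa^2\sqrt{2\Lambda/m}\le C\mu^{a+1}.$$
The function $\phi(s)=(s+\mu)^a$ has Lipschitz constant at most $C\mu^{\min\{a-1,0\}}$ on $[0,\kappa^2]$. Taking matrix entries between an eigenbasis of $T$ and one of $T_{\mathbf x}$ gives
$$\|\phi(T)-\phi(T_{\mathbf x})\|_{\rm HS}\le\mathrm{Lip}(\phi)\|T-T_{\mathbf x}\|_{\rm HS}\le C\mu^a .$$
Since $\phi\ge\mu^a$, the norms $\|\phi(T)f\|_K$ and $\|\phi(T_{\mathbf x})f\|_K$ are comparable. This proves (3.5).

By the scalar case of (3.3), the left side of (3.6) is at most $2\rho_X(G_t^c)+\omega_t\Lambda/m$, except with probability $e^{-\omega_t\Lambda}$. Now $\Lambda/m\le2\mu$ and $(1+q)\mu\le C2^{q\eta}\mu=Ct_q^\eta$. This proves (3.6).

For (3.7), let $A=\mathbb E\,U_x\otimes U_x$ and $d=\sum_k|d_k|$, and take
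$$\xi(x)=d^{-1}\mathbf 1_{G_t}(x)\sum_kd_kU_{x+kte_i}.$$
By convexity and the definition of $G_t$, its second moment operator satisfies
$$S[F]\le\sum_k\frac{|d_k|}d\int_{G_t}UF(x+kte_i)^2\,2p(x+kte_i)\,dx\le2A[F].$$
Apply Lemma 1 to $\xi$ with $\omega=\omega_t$, and to $U_x$ with $\omega=1$. Together with (3.5) this gives $S_{\mathbf x}\le C(A_{\mathbf x}+\omega_t\Gamma\zeta\Sigma_{\mathbf x}^{-1})$. The definition of $R_t$ gives
$$t^2\|\mathbf 1_{G_t}EF\|_m^2\le2\Pi_j[F]+2d^2S_{\mathbf x}[F].$$
Since $\zeta\le\lambda_j$, (3.7) follows.

The total failure probability is at most $5e^{-\Lambda}+4\sum_te^{-\omega_t\Lambda}\le21e^{-\Lambda}$. $\square$

The next theorem is the main step. The sample points outside $G_t$ are not controlled by (3.7), but they affect only a few directions.

**Theorem 3.** *On $\mathcal G$, for $j=1,2$,*
$$\|P_jQ_j\|^2\le C\Gamma\epsilon^2/\lambda_j,\qquad\|P_jQ_j\|_{\rm HS}^2\le C\Gamma\epsilon^2/\zeta .$$

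*Proof.* **Operator norms.** Let $(j,t,N')$ be $(1,h,N)$ or $(2,t_*,0)$. In both cases
$$\lambda_j=\epsilon^2t^2,\qquad\omega_t=1,\qquad\max\{t^\eta,\mu\}\le(N'+1)\mu .$$
By (3.6), the map $f\mapsto\mathbf 1_{G_t^c}f|_{\mathbf x}$ from $\mathcal H_K$ to $\mathbb R^m$ has squared Hilbert–Schmidt norm at most $C_0(N'+1)\mu$ for a constant $C_0$. So on a subspace of codimension at most $N'$ we have $\|\mathbf 1_{G_t^c}f|_{\mathbf x}\|_m^2\le C_0\mu\|f\|_K^2$.

Considering the cases $s\ge2C_0\mu$ and $s<2C_0\mu$ separately gives
$$C_0\mu\le\frac s2+(2C_0+1)^{2r}\mu^{2r}(s+\mu)^{1-2r},\qquad s\ge0 .$$
Apply this to the spectrum of $T_{\mathbf x}$ and recall that $\mu^{2r}=\epsilon^2$. For all $F$ in a subspace of $\mathcal H$ of codimension at most $N'$ we get
$$\|\mathbf 1_{G_t^c}EF\|_m^2\le\tfrac12\|EF\|_m^2+C\epsilon^2\Sigma_{\mathbf x}^{-1}[F]\le\tfrac12\|EF\|_m^2+Ct^{-2}\|F\|_j^2 .$$
Adding (3.7) and rearranging gives $\|EF\|_m^2\le C\Gamma t^{-2}\|F\|_j^2$ on that subspace. In terms of singular values,
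$$s_{N+1}(Q_1)^2\le C\Gamma h^{-2},\qquad\|Q_2\|^2\le C\Gamma t_*^{-2}. \tag{3.8}$$
The choice of $P_2$ ensures $\|P_1Q_1\|\le s_{N+1}(PQ_1)\le s_{N+1}(Q_1)$. Both operator norm bounds follow.

**Hilbert–Schmidt norm, first run.** Since $\operatorname{rank}P\le\kappa^2/\mu$,
$$\|P_1Q_1\|_{\rm HS}^2\le C\Gamma/(\mu h^2)\le C\Gamma\epsilon^2/\zeta .$$

**Hilbert–Schmidt norm, second run.** For $0\le q\le q^*$, let $I_q$ be the set of $x$ for which $q$ is the largest index with $x\in G_{t_q}$. Let $I_{-1}$ be the rest of $\Omega$. Then
$$\|P_2Q_2\|_{\rm HS}\le\sum_{q=-1}^{q^*}\|P_2\mathbf 1_{I_q}\|_{\rm HS}\,\|\mathbf 1_{I_q}Q_2\|. \tag{3.9}$$

Let $q<q^*$, so that $I_q\subset G_{t_{q+1}}^c$. Since $P_2\le P\le\mathbb K/\mu$, the diagonal entries of $P_2$ are at most $\kappa^2/(m\mu)$. By (3.6),
$$\|P_2\mathbf 1_{I_q}\|_{\rm HS}^2\le Ct_{q+1}^\eta/\mu\le C2^q .$$
By (3.7), or by (3.8) when $q=-1$,
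$$\|\mathbf 1_{I_q}Q_2\|^2\le C\Gamma(2+q)4^{-q}t_*^{-2}.$$
These terms of (3.9) therefore sum to at most $C\sqrt\Gamma/t_*$.

For $q=q^*$ we use $\|P_2\|_{\rm HS}^2\le N\le h/t_*$ and
$$t_{q^*}\ge\tfrac12(h^{\nu-1}t_*)^{1/\nu}\ge\tfrac12\sqrt{ht_*}.$$
By (3.7), this term is also at most $C\sqrt\Gamma/t_*$. Finally, $t_*^{-2}\le\epsilon^2/\zeta$. $\square$

## 4. Sample Error

We use the spectral description of gradient descent, as in [18]. For run $j$ define
$$\pi_j(s)=\prod_{k=1}^{k^*}(1-\gamma_ks),\qquad g_j(s)=\sum_{k=1}^{k^*}\gamma_k\prod_{k'=k+1}^{k^*}(1-\gamma_{k'}s).$$
Then $1-sg_j(s)=\pi_j(s)$. The sum of the step sizes lies between $1/\lambda_j$ and $2/\lambda_j$. Hence on the spectrum of $W_j$,
$$0\le sg_j(s)\le1,\qquad0\le(s+\lambda_j)g_j(s)\le3,\qquad(s+\lambda_j)\pi_j(s)^2\le(s+\lambda_j)e^{-2s/\lambda_j}\le\lambda_j. \tag{4.1}$$
Induction in (1.1) gives
$$F^{(j)}=\Sigma_{\mathbf x}^{1/2}g_j(W_j)\Sigma_{\mathbf x}^{1/2}\,\frac1m\sum_ly_lU_{x_l}.$$
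Let $\bar F^{(j)}$ be the same expression with $f_\rho(x_l)$ in place of $y_l$.

**Lemma 3.** *For every $\mathbf x\in\mathcal G$, with conditional probability at least $1-2e^{-\Lambda}$,*
$$\|P_jE(F^{(j)}-\bar F^{(j)})\|_m\le C\Gamma\epsilon .$$

*Proof.* The vector to be bounded is $\frac1m\sum_l(y_l-f_\rho(x_l))v_l$, where
$$v_l=P_jQ_j(W_j+\lambda_j)^{1/2}g_j(W_j)\Sigma_{\mathbf x}^{1/2}U_{x_l}$$
depends only on $\mathbf x$. Since $\Sigma_{\mathbf x}^{1/2}A_{\mathbf x}\Sigma_{\mathbf x}^{1/2}\le W_j$ and $s(s+\lambda_j)g_j(s)^2\le3$, we have
$$\frac1m\sum_l\|v_l\|_m^2\le3\|P_jQ_j\|_{\rm HS}^2 .$$
Given $\mathbf x$, the variables $y_l-f_\rho(x_l)$ are independent, centered and bounded by $2M$. By (3.2), Theorem 3 and (3.1), with the stated probability the norm is at most
$$5M\|P_jQ_j\|_{\rm HS}\sqrt{\Lambda/m}\le C\sqrt{\Gamma\epsilon^2/\zeta}\,\sqrt{\Gamma\zeta}=C\Gamma\epsilon.\qquad\square$$

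## 5. Approximation Error

Let $F_\rho=((f_\rho(a_j))_{j\le J},\,T^{r-1/2}\vec v)$. By (A1), $UF_\rho=f_\rho$ on $\Omega$.

**Theorem 4.** *On $\mathcal G$, for $j=1,2$,*
$$\|P_jE(\bar F^{(j)}-F_\rho)\|_m\le C\sqrt\Gamma\,\epsilon .$$

*Proof.* By (A1) and (3.5),
$$\Sigma_{\mathbf x}^{-1}[F_\rho]\le C\Sigma^{-1}[F_\rho]\le C(JM^2+B^2). \tag{5.1}$$
By (A2), Taylor's formula and the choice of the $d_k$, we have $|R_tF_\rho|\le Ct^\nu$. The scales in $\mathcal T_j$ increase by factors of two and satisfy $t^{2\nu}\le\lambda_j$. Hence
$$\Pi_j[F_\rho]\le C\lambda_j. \tag{5.2}$$

Since $\frac1m\sum_lf_\rho(x_l)U_{x_l}=A_{\mathbf x}F_\rho$,
$$\Sigma_{\mathbf x}^{-1/2}(\bar F^{(j)}-F_\rho)=-\pi_j(W_j)\Sigma_{\mathbf x}^{-1/2}F_\rho-g_j(W_j)\Sigma_{\mathbf x}^{1/2}\Pi_jF_\rho .$$
The inequality $\Sigma_{\mathbf x}^{1/2}\Pi_j\Sigma_{\mathbf x}^{1/2}\le W_j$ shows that $(W_j+\lambda_j)^{-1/2}\Sigma_{\mathbf x}^{1/2}\Pi_j^{1/2}$ is a contraction. Apply $(W_j+\lambda_j)^{1/2}$ to the last identity and use (4.1), (5.1) and (5.2):
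$$\|\bar F^{(j)}-F_\rho\|_j\le\big(\lambda_j\Sigma_{\mathbf x}^{-1}[F_\rho]\big)^{1/2}+3\,\Pi_j[F_\rho]^{1/2}\le C\sqrt{\lambda_j}.$$
Multiplying by the bound for $\|P_jQ_j\|$ in Theorem 3 gives the result. $\square$

## 6. Proofs of the Main Results

*Proof of Theorem 1.* Fix $i$, and identify $\partial_if_\rho$ with the corresponding component of $F_\rho$. Let $P^K$ be the spectral projection of $T_{\mathbf x}$ for $(\mu,\infty)$. The singular value decomposition of $f\mapsto f|_{\mathbf x}$ shows that $(P^Kf)|_{\mathbf x}=P(f|_{\mathbf x})$. It also shows that $f_i^{\mathbf z}$ is well defined and lies in the range of $P^K$. Write
$$f_i^{\mathbf z}-\partial_if_\rho=u-w,\qquad u=f_i^{\mathbf z}-P^K\partial_if_\rho,\qquad w=(I-P^K)\partial_if_\rho .$$

By (1.2), $u|_{\mathbf x}=\sum_jP_jE(F^{(j)}-F_\rho)$. By Lemmas 2 and 3 and Theorem 4, with probability at least $1-25e^{-\Lambda}$ the event $\mathcal G$ occurs and $\|u|_{\mathbf x}\|_m\le C\Gamma\epsilon$.

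On $\mathcal G$, (3.5) gives
$$\|f\|_\rho^2=T[f]\le\|f|_{\mathbf x}\|_m^2+C\mu\|f\|_K^2,\qquad f\in\mathcal H_K .$$
Since $\mu\|u\|_K^2\le\|u|_{\mathbf x}\|_m^2$, we obtain $\|u\|_\rho\le C\Gamma\epsilon$. For $w$, (5.1) gives
$$\|w|_{\mathbf x}\|_m^2\le\mu\|w\|_K^2\le\mu(2\mu)^{2r-1}\Sigma_{\mathbf x}^{-1}[F_\rho]\le C\epsilon^2,$$
so $\|w\|_\rho\le C\epsilon$.

A union bound over $i$ has failure probability at most $25ne^{-\Lambda}\le\delta$. Substituting the values of $\Gamma$ and $\epsilon$ gives (a) and (b). $\square$

*Proof of Corollary 1.* We first construct the partition. By the cone property in [4], every $x\in\Omega$ is the vertex of an open convex cone contained in $\Omega$. This cone contains a ball of radius $\frac R2\sin\varphi$, where $(R,\varphi)$ are the cone parameters. So it contains a point $a_j$ of a fixed finite $(\frac R4\sin\varphi)$-net of $X$, and $[a_j,x]\subset\Omega$. Assign $x$ to the first $j$ with $[a_j,x]\subset\Omega$, and discard the empty pieces.

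Since $p>0$ on $\Omega$, the source condition and assumption (5.1) of [4] give (A1) with $r=1$ and (A2) with $\nu=3$.

It remains to check (A3). By assumption (5.4) of [4], the points with $[x,x+te_i]\not\subset\Omega$ have mass at most $M_{\psi'}t$. If the segment lies in $\Omega$ and $p(x+te_i)<p(x)/2$, then $p(x)\le2M_pt$, where $M_p$ is the bound on $|\nabla p|$. So (A3) holds with $\eta=1$ and $V=M_{\psi'}+2M_p\mathrm{vol}(X)$.

For these indices $\theta_1=\theta_2=1/4$, and Theorem 1(a) applies. $\square$

The lower bounds use a standard form of Assouad's argument [17, Chapter 2].

**Lemma 4.** *Let $\psi_1,\dots,\psi_Z$ be smooth functions with disjoint supports, such that $|\psi_k|\le1/2$, $m\|\psi_k\|_\rho^2\le1/16$ and $\|\partial_1\psi_k\|_\rho\ge a$. For $\sigma\in\{\pm1\}^Z$, let $y\in\{\pm1\}$ have conditional mean $f_\sigma=\sum_k\sigma_k\psi_k$. Then for every estimator $\hat f$ there is $\sigma$ with*
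$$\mathrm{Prob}\big\{\|\hat f-\partial_1f_\sigma\|_\rho\ge a\sqrt{Z/8}\big\}\ge1/8 .$$

*Proof.* Two $\pm1$-valued variables with means $s,s'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $2(s-s')^2$. So two sample laws that differ only in $\sigma_k$ have divergence at most $8m\|\psi_k\|_\rho^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

Draw $\sigma$ uniformly, and guess $\sigma_k$ by the sign of $\langle\hat f,\partial_1\psi_k\rangle_\rho$. Each guess is wrong with probability at least $1/4$. Hence with probability at least $1/8$, at least $Z/8$ guesses are wrong. By Bessel's inequality, each wrong guess contributes at least $a^2$ to the squared error. $\square$

*Proof of Theorem 2.* All constants in this proof depend only on $r,\nu,\eta$.

**The index $\theta_1$.** Let $\rho_X$ be uniform and $n_0=\lceil(\nu-1)/r\rceil\le n$. All functions below depend only on the first $n_0$ variables. Fix a nonzero $\phi_0\in C_c^\infty(0,1)$ and put $\phi(x)=\prod_{i\le n_0}\phi_0(x^i)$. Since $\int\phi_0\phi_0'=0$, the functions $\partial_i\phi$, $i\le n_0$, are orthogonal in $L^2$. They have a common norm $c_1>0$.

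Let $1/h=\lceil m^{\theta_1/(\nu-1)}\rceil$, and divide $[0,1]^{n_0}$ into cubes $Q$ of side $h$ with lower corners $x_Q$. Because $h^{n_0}\le h^{(\nu-1)/r}\le1$, we can form $Z$ disjoint groups of cubes, of a common volume $v$, with
$$h^{(\nu-1)/r}\le v\le2h^{(\nu-1)/r},\qquad 1/2\le Zv\le1 .$$
With sums over the cubes of the $k$th group, define
$$\psi_k=c_0h^\nu\sum_Q\phi\Big(\frac{\cdot-x_Q}h\Big),\qquad\chi_{ki}=\sum_Q(\partial_i\phi)\Big(\frac{\cdot-x_Q}h\Big),$$
and put
$$K(x,u)=\|\nabla\phi\|_\infty^{-2}\sum_{k\le Z}\sum_{i\le n_0}\chi_{ki}(x)\chi_{ki}(u).$$

Then $\kappa\le1$. The $\chi_{ki}$ are orthogonal eigenfunctions of $L_K$, with eigenvalue $c_1^2v/\|\nabla\phi\|_\infty^2$. Since $\partial_i\psi_k=c_0h^{\nu-1}\chi_{ki}$,
$$\|L_K^{-r}\nabla f_\sigma\|_\rho\le Cc_0h^{\nu-1}v^{-r}\le Cc_0 .$$
The derivatives of $f_\sigma$ up to order $\nu$ are bounded by $Cc_0$. Also
$$m\|\psi_k\|_\rho^2\le Cc_0^2mh^{2\nu+(\nu-1)/r}=Cc_0^2mh^{(\nu-1)/\theta_1}\le Cc_0^2 .$$
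For small $c_0$ all the assumptions hold, and Lemma 4 applies with $a=c_0c_1h^{\nu-1}\sqrt v$. It gives the lower bound $ch^{\nu-1}\sqrt{Zv}\ge c'm^{-\theta_1}$.

To obtain a single kernel, carry out this construction with $h=2^{-q}$ for every sufficiently large $q$, using only cubes in the slab $\frac1{q+1}<x^1<\frac1q$. Now $cq^{-2}\le Zv\le1$. Call the resulting kernel $K_q$, and put $K=\sum_qq^{-2}K_q$. This is a Mercer kernel with $\kappa\le1$. The slabs are disjoint, so the eigenfunctions are unchanged and the eigenvalues are multiplied by $q^{-2}$.

Given $m$, take the least admissible $q$ with $2^q\ge m^{\theta_1/(\nu-1)}$, and replace $c_0$ by $c_0q^{-2r}$. The assumptions hold again, and Lemma 4 gives
$$cq^{-2r-1}h^{\nu-1}\ge c'm^{-\theta_1}(\log2m)^{-2r-1}.$$

**The index $\theta_2$.** Put $t=\frac18m^{-\theta_2/(r\eta)}$, and on $\Omega$ let
$$p(x)=t^{\eta-1}\mathbf 1_{(1/4,\,1/4+t)}(x^1)+2(1-t^\eta)\mathbf 1_{(1/2,\,1)}(x^1).$$
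For a shift of length $s$ in direction $e_1$, the set in Definition 1 has mass at most
$$t^{\eta-1}\min\{s,t\}+2\min\{s,1/2\}\le3s^\eta .$$
In the other directions it has mass at most $\min\{s,1\}\le s^\eta$. So (A3) holds.

Fix $\phi\in C_c^\infty(0,1/2)$ with $\phi(s)=s-1/4$ on $[1/4,3/8]$. Take $Z=1$ and
$$K(x,u)=\|\phi'\|_\infty^{-2}\phi'(x^1)\phi'(u^1),\qquad\psi_1(x)=c_0t^{\eta(r-1/2)}\phi(x^1).$$
The function $\phi'(x^1)$ has squared norm $t^\eta$ in $L^2_{\rho_X}$. It is an eigenfunction of $L_K$ with eigenvalue $t^\eta/\|\phi'\|_\infty^2$. Hence (A1) and (A2) hold with constants $Cc_0$. Moreover
$$m\|\psi_1\|_\rho^2\le c_0^2mt^{2r\eta+2}\le c_0^2,\qquad\|\partial_1\psi_1\|_\rho=c_0t^{r\eta}=c_08^{-r\eta}m^{-\theta_2}.$$
Lemma 4, with $c_0$ small, completes the proof. $\square$

**Remark.** A smoothness condition such as (A2), or (5.1) of [4], is necessary for any rate that is uniform over kernels. In the first construction, put all cubes in one group, replace $h^\nu$ by $h$, and take $h\le m^{-1/2}$. Then (A1) and (A3) still hold, and Lemma 4 gives a lower bound independent of $m$.

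*Proof of Proposition 1.* Here $\nabla f_\rho=e_1=L_Ke_1$, and the other hypotheses are immediate. The algorithm of [4] starts from zero and iterates
$$\vec f^{\mathbf z}_{k+1}=(I-\gamma_kL^{\mathbf z}_{K,s})\vec f^{\mathbf z}_k+\gamma_k\vec f^{\mathbf z}_{\rho,s},$$
where $L^{\mathbf z}_{K,s}\ge0$. Since $|y_l-y_{l'}|\le|x_l-x_{l'}|$, the definitions in [4] show that the norms of $L^{\mathbf z}_{K,s}$ and $\vec f^{\mathbf z}_{\rho,s}$ are both at most
$$\beta_m=\max_{l\ne l'}s^{-n-2}|x_l-x_{l'}|^2\exp\Big(-\frac{|x_l-x_{l'}|^2}{2s^2}\Big).$$

Let $\Delta=\min_{l\ne l'}|x_l-x_{l'}|$. The prescribed bandwidth satisfies $s\le\Delta m^{-c}$ with $c=\frac1{11}-\frac2n>0$. Therefore
$$\beta_m\le\Delta^{-n}\sup_{u\ge m^c}u^{n+2}e^{-u^2/2}\le C_n\Delta^{-n}e^{-m^{2c}/4}.$$
A union bound over pairs gives $\Delta^n\ge m^{-3}$ with probability $1-O(1/m)$. On this event and for large $m$, each $I-\gamma_kL^{\mathbf z}_{K,s}$ is a contraction, so $\|\vec f^{\mathbf z}_{k^*+1}\|_\rho\le\gamma_1k^*\beta_m$. This tends to zero because $k^*$ grows polynomially in $m$. Since $\|\nabla f_\rho\|_\rho=1$, the proposition follows. $\square$

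The gap in [4] lies in its Lemma 10. The identity $\mathbb EL^{\mathbf z}_{K,s}=\frac{m-1}mL_{K,s}$ holds for fixed $s$, but it is used there with a bandwidth that depends on the sample. Theorem 1 of [4] uses a deterministic bandwidth and is not affected.
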